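# Analytical Initialization by Finite Chains of Skips for Globally Optimal Unpowered Flight in a Thin Atmosphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal-final-speed problem of Bonalli, Hérissé and Trélat with the engine off and the drag polar convexified, keeping gravity, the curvature of the planet and the variation of density. We assume coplanar end states in dense air, a subcircular initial speed, and a lift bound above twice the best-glide lift. The range exceeds a threshold no larger than the longest ballistic hop, and is below both the maximal range and half the circumference. As the scale height tends to zero, for all but countably many such ranges, the globally optimal trajectories approach finite chains of Kepler arcs and pendulum arcs. Neither a glide phase nor an infinite sequence of skips occurs. For almost every target, the optimal chain gives an analytical guess from which Newton's method converges quadratically to the optimal adjoint vector, up to an exponentially small error. If the maximal range is at most half the circumference, the optimum jumps arbitrarily many times as the range varies, so no continuation on the range can follow it.

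## 1. Introduction

Bringing a lifting vehicle to a given point, in a given direction and with the largest possible speed, is a nonconvex optimal control problem. An onboard solver should be fast, and it should return the best trajectory rather than a merely stationary one.

*Analytical guidance laws* such as [3] are fast but approximate. *Indirect methods* are fast and accurate, but need a guess of the adjoint vector. Bonalli, Hérissé and Trélat [1] combine the two (see also [2]). They remove gravity, thrust and curvature, freeze the density, and take a guess from the resulting law. They then restore the problem by a continuation on the dynamics and a continuation on the final point. The evidence for convergence is numerical. The general theory [4] lets a continuation proceed in the absence of conjugate points and abnormal extremals, but it does not identify the global optimum. For powered cruise over long ranges, [5] builds a guess from the turnpike property.

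Long unpowered flight has two classical candidates, the *equilibrium glide* and the *skipping flight* of Sänger and Bredt [6]. They are compared at constant lift-to-drag ratio in [7]. Optimal atmospheric passages without gravity and with free range were found by Contensou [8] and by Busemann, Vinh and Kelley [9]. Such passages are matched with Kepler arcs in [10, 11, 12], and optimal skips and glides are computed in [13]. The arcs used below, and the idea of matching them, come from these works. To our knowledge, their results are formal or numerical and concern extremals. They do not determine the structure of the global optimum.

In this paper we determine that structure as the ratio $\varepsilon$ of scale height to planetary radius tends to zero, and deduce an initialization with a convergence proof. The engine is off and the polar is convexified. The end states are coplanar and lie in dense air, the initial speed is subcircular, and the lift bound exceeds twice the best-glide lift. Competing trajectories are three-dimensional. The range lies in the interval $I$ of Section 3.2, which includes every feasible range between the longest single hop and half the circumference.

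1. Every solution of the limit problem is a finite chain of skips, with lift at most twice the best-glide lift (Theorem 1). For all but countably many ranges, the true global optima approach these chains (Theorem 2).
2. For almost every target, the optimal chain gives the optimal shooting parameters with error $O(\varepsilon)$. Newton's method reduces this quadratically to an exponentially small error (Theorem 3).
3. If the maximal range is at most half the circumference, the global optimum has arbitrarily many discontinuities in the range as $\varepsilon\to0$ (Theorem 4).

The main difficulty is that the limit problem admits glides and infinitely many accumulating skips, and that both must be excluded.

Section 2 states the problem. Section 3 derives and solves the limit problem. Section 4 returns to the original system, and Section 5 concludes.

## 2. Dynamics, Optimal Control Problem and Maximum Principle

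### 2.1 Physical Model

We take the model of [1] with zero thrust and inverse-square gravity. Its coefficients $c_m$ and $d$ are proportional to an exponential density with scale height $h_r$. The best-glide lift coefficient is $u_*=\sqrt{d/(\eta c_m)}$, and $\kappa=2\eta u_*$ is the inverse of the maximal lift-to-drag ratio. In units of $u_*$, the lift is a vector $U$ normal to the velocity, with $|U|\le\bar u=1/u_*$.

Put $Y=h_ru_*c_m$, which is proportional to the density. The unit of length is the radius where $Y=1$, and the unit of speed is the circular speed there. With $r=1+h$ and $\varepsilon=h_r$, we have $Y=e^{-h/\varepsilon}$. Let $\rho=Y/\varepsilon$, let $x$ be the length of the ground track, and let $u$ be the component of $U$ in the vertical plane. The speed $v>0$ and the path angle $\gamma\in[-\pi/2,\pi/2]$ satisfy

$$
\begin{aligned}
\dot h&=v\sin\gamma, &\dot v&=-\frac{\sin\gamma}{r^2}-\frac\kappa2\rho v^2(1+D),\\
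\dot x&=\frac vr\cos\gamma,\quad &\dot\gamma&=\Big(\frac vr-\frac1{r^2v}\Big)\cos\gamma+\rho vu .
\end{aligned}\tag{1}
$$

Here $D=|U|^2$, and we set $u=0$ where $\cos\gamma=0$. As usual for existence, we convexify the polar and allow $|U|^2\le D\le\bar u^2$. We write $w=\ln v$.

### 2.2 Optimal Control Problem

Problem **(OCP)** is to maximize $w_f=w(t_f)$, with $t_f$ free, over all three-dimensional trajectories from a state $(Y_0,v_0,\gamma_0)$ to a target $(Y_f,\gamma_f)$ at ground distance $R<\pi$. Both end velocities lie in the vertical plane through the two points and point forward. As in [1], the altitude is unconstrained. We assume throughout that

$$
v_0<1,\qquad |\gamma_0|,|\gamma_f|<\pi/2,\qquad Y_0,Y_f\ge1,\qquad \bar u>2. \tag{A}
$$

These data and $\kappa$ stay fixed as $\varepsilon\to0$. The vehicle of [1] has $\bar u\approx2.57$, $\kappa\approx0.34$, $\varepsilon\approx1.2\cdot10^{-3}$, and $Y\ge1$ below 5.8 km. In units of $h_r$, the parameter $\varepsilon$ multiplies the gravity and curvature terms, as the continuation parameter of [1] does. The difference is that our target recedes to the distance $R/\varepsilon$, so these terms survive in the limit.

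Let **(P)** be the planar problem of maximizing $w_f$ for (1), with controls $u^2\le D\le\bar u^2$, the same end data, and $x_f\ge R$. Every trajectory of (OCP) gives one of (P). Conversely, a trajectory of (P) with $x_f=R$ can be flown along the great circle.

### 2.3 Maximum Principle

With arc length as time, the Hamiltonian of (P) is $H=p_h\sin\gamma+K+\rho A$, where

$$
K=\frac{\mu\cos\gamma}{r}-\frac{p_w\sin\gamma}{r^2v^2}+p_\gamma\Big(\frac1r-\frac1{r^2v^2}\Big)\cos\gamma,\qquad A=p_\gamma u-\frac\kappa2p_w(1+D).
$$

An optimal trajectory with $|\gamma|<\pi/2$ has a nonzero adjoint vector $(p_h,p_w,p_\gamma,\mu)$ for which the control maximizes $A$ and $H=0$. The constant $\mu$ is nonnegative, and it vanishes if $x_f>R$ [15]. If $|p_\gamma|<\kappa\bar up_w$, the maximizer is

$$
u=p_\gamma/(\kappa p_w),\qquad D=u^2. \tag{2}
$$

Put $d\tau=\rho v\,dt$ and $q=p_h/\rho$. Using $H=0$, the adjoint equations become

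$$
\frac{dq}{d\tau}=-\frac{\varepsilon(K+\varepsilon K_h)}{Y^2},\qquad \frac{dp_w}{d\tau}=-\frac{\varepsilon K_w}{Y},\qquad \frac{dp_\gamma}{d\tau}=-q\cos\gamma-\frac{\varepsilon K_\gamma}{Y}. \tag{3}
$$

Below, $c$ and $C$ denote positive constants independent of $\varepsilon$.

## 3. The Limit Problem and Its Analytical Solution

### 3.1 Flights

Put $V=ve^{i\gamma}$, $d\theta=u\,d\tau$ and $ds=\frac12(1+D)\,d\tau$. We call $s$ the *loss*. System (1) gives relations that do not contain $\varepsilon$:

$$
\begin{gathered}
dh=\operatorname{Im}V\,dt,\qquad dx=r^{-1}\operatorname{Re}V\,dt,\qquad dY=-\sin\gamma\,d\tau,\\
dV=i\big(r^{-1}V\operatorname{Re}V-r^{-2}\big)dt+V(i\,d\theta-\kappa\,ds),\\
dt\ge0,\qquad \operatorname{Re}V\ge0,\qquad \sqrt{(ds-d\tau)^2+d\theta^2}\le ds .
\end{gathered}\tag{4}
$$

In the spirit of graph completions [14], we use $\sigma=t+s$ as parameter. A *flight* is a Lipschitz solution of (4) on a compact $\sigma$-interval, with the prescribed end data at $h=0$, such that

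$$
h,Y\ge0,\qquad Y=0\text{ and }ds=0\text{ on }\{h>0\},\qquad dt=0\text{ on }\{Y>0\}. \tag{5}
$$

No bound on the lift is imposed on flights.

**Lemma 1.** *If $\varepsilon\to0$, trajectories of (P) with final speeds bounded below have a subsequence converging uniformly in $\sigma$ to a flight. Flights with bounded loss form a compact set.*

*Proof.* The energy $E=v^2+2h/r$ satisfies $dE=-2\kappa v^2ds$, so $c\le E\le1-c$. For a small fixed $\delta$, the speed is bounded below on $\{h\le\delta\}$, so the loss accumulated there is bounded. Since $|dY|\le d\tau\le2\,ds$, the variable $Y$ is bounded and $h\ge-C\varepsilon$.

It follows that $r<2$ and $rv^2=E+h(E-2)\le1-c/2$. Hence $d\operatorname{Im}V\le-c\,dt+C\,ds$, which gives $t_f\le C(1+s_f)$. On $\{h\ge\delta\}$ we have $ds\le C\varepsilon^{-1}e^{-\delta/\varepsilon}dt$. So $t_f$ and $s_f$ are bounded, and all variables are uniformly Lipschitz in $\sigma$.

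The relations (4) are linear or convex in the differentials, and $v$ is bounded below near $h=0$, so they pass to uniform limits. Conditions (5) follow from $Y=e^{-h/\varepsilon}$ and $\varepsilon\,d\tau=Yv\,dt$. The same bounds hold for flights, and (5) is closed under uniform convergence. □

Along a flight, $w=w_0-\kappa s$ on $\{h=0\}$. We use the following terms.

- An *arc* is a component of $\{Y>0\}$. A *skip* is an arc with both ends on $Y=0$.
- A *hop* is a component of $\{h>0\}$.
- A *grazing point* is a point of $Z=\{h=Y=\gamma=0\}$. Time spent in $Z$ is a *glide*.

A hop is a Kepler arc. It leaves at an angle $a\in(0,\pi/2]$, returns at the angle $-a$ with the same speed, and has range

$$
X(w,a)=2\arctan\frac{\tan a}{1-k}-2a=2\arctan\frac{k\sin a\cos a}{1-k\cos^2a},\qquad k=e^{2w}.
$$

Let $f(w)=k/(1-k)$. Both $f$ and $f_w$ are increasing and convex in $w$. For $w\le w_0$, the range $X$ is bounded away from $\pi$, and differentiation gives

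$$
X\le2af,\qquad X_a=2f+O(a^2),\qquad cX\le2\sin X\le X_w\le2af_w. \tag{6}
$$

On $\{h=0\}$, almost all the time is spent in $Z$. There $d\gamma=d\theta-(v^{-1}-v)\,dt$ and $dx=v\,dt$. Let $\nu$ be the measure equal to $(v^{-1}-v)\,dt$ on $Z$ and giving mass $2a$ to each hop. The glide then contributes the range $\int_Zf\,d\nu$. For any piece of flight with both ends on $h=0$,

$$
\nu(\text{piece})=\Delta\theta-\Delta\gamma\le\Delta s-\Delta\gamma,\qquad \Delta x\le\int f\,d\nu. \tag{7}
$$

In particular the hop angles are summable, and the supremum $R_{\max}$ of the ranges of flights satisfies

$$
R_{\max}\le f(w_0)\big(\pi+1/(2\kappa)\big). \tag{8}
$$

A piece can be flown from any other subcircular speed with the same arcs, hop angles and measure $\nu$. Only its timing changes, and its range does not decrease with the speed. So pieces with matching $(Y,\gamma)$ on $h=0$ can be concatenated.

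We also need *connecting arcs*. Turn with $|u|=1$ into a vertical dive, descend, pull up to the vertical, climb, and turn with $|u|=1$. By (A), this joins either end state, or any $(0,-a)$, to either end state, or any $(0,b)$, with bounded loss. Consequently a flight of bounded loss can be prolonged by a range bounded below: append a connecting arc, a hop and another connecting arc.

For $R<R_{\max}$, let $W(R)$ be the largest $w_f$ among flights with $x_f\ge R$. It is attained by Lemma 1, and we call the maximizers *optimal*. A flight is *efficient* if no flight has both a larger range and a larger final speed. Optimal flights are efficient.

### 3.2 Atmospheric Arcs

On an arc, let a prime denote $d/d\tau$. An arc of least loss minimizes $\frac12\int(1+\gamma'^2)\,d\tau$ with free duration, given end angles and given $\int\sin\gamma\,d\tau$. This is the simplified problem of [1] with free horizontal position.

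The restriction $|\gamma|\le\pi/2$ can be ignored, because $\gamma$ can be replaced by $\arcsin\sin\gamma$. The integral constraint is regular: vary $\gamma$ if $\cos\gamma\not\equiv0$, and vary the duration otherwise. Hence, for a constant $B$,

$$
Y'=-\sin\gamma,\qquad\gamma'=u,\qquad u'=-B\cos\gamma,\qquad u^2+2B\sin\gamma=1. \tag{9}
$$

This is a pendulum, solved by elliptic functions. The system is invariant under the *reversal* $(\tau,\gamma,B)\mapsto(-\tau,-\gamma,-B)$, which preserves $u$ and $Y$.

If $\cos\gamma\not\equiv0$, the ends of a solution can be moved by smooth perturbations of $\gamma$. The loss then changes by

$$
\big[u\,\delta\gamma-B\,\delta Y\big]_{\rm in}^{\rm out} \tag{10}
$$

up to second-order terms. An end that is not moved is left unchanged in a neighbourhood. Thus changing the angle at an end where $Y=0$ and $\gamma\ne0$ preserves $Y>0$ inside the arc.

**Lemma 2.** *Consider an arc solving (9), with $|\gamma|<\pi/2$, that ends at $(0,b)$ with $b\ge0$. Let $g(u)=u^3/3-u$.*

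*(a) If $B>0$, then $|u|\le2$ and $g(u_{\rm in})\le g(u_{\rm out})$. Moreover $|u_{\rm out}|\le1$, strictly if $b>0$.*

*(b) If the arc starts at $(Y_0,\gamma_0)$, then $B>0$.*

*(c) If it starts at $(0,-a)$, then $(a,b)\neq(0,0)$, $B$ has the sign of $a-b$, and $u_{\rm in}\ge1$ if $a\ge b$. Moreover $|u|\le2$ and*

$$
u_{\rm in}+u_{\rm out}\le2,\qquad \sin\tfrac b2\ge\big(1-6(u_{\rm in}-1)_+\big)\sin\tfrac a2. \tag{11}
$$

*Proof.* (a) The function $\gamma$ is strictly concave. We have $|u|<1$ where $\gamma>0$. Negative values of $\gamma$ are taken once, at the beginning, with $u>1$. Let $m=\max\gamma$. We claim that

$$
\int\sin\gamma\cos\gamma\,d\tau\ge0.
$$

This is clear if $\gamma\ge0$ throughout. Otherwise every level in $(0,m)$ is visited. The image of the measure $\sin\gamma\,d\tau$ under $|\gamma|$ is then nonnegative on $(0,m)$ and nonpositive beyond $m$. So the integral is at least $\cos m\int\sin\gamma\,d\tau\ge0$.

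By (9), $g(u_{\rm out})-g(u_{\rm in})=2B^2\int\sin\gamma\cos\gamma\,d\tau\ge0$. Since $|u_{\rm out}|\le1$, we get $g(u_{\rm in})\le g(-1)=g(2)$. Hence $u_{\rm in}\le2$, and $u$ is decreasing.

(b) Suppose $B\le0$. Then $\gamma$ is convex, and $|u|\ge1$ where $\gamma\ge0$. If $\gamma$ is monotone, then $Y_0=\int\sin\gamma\,d\tau<1$, contrary to (A).

Otherwise $\min\gamma=-\arcsin z$ with $z=1/(2|B|)$. Each of the two monotone branches contributes to $Y_0$ at most $\max(J,0)$, where

$$
J=\int_{-\arcsin z}^{\pi/2}\frac{\sin\gamma\,d\gamma}{\sqrt{1+\sin\gamma/z}}\le\sqrt{\frac z{z+2/\pi}}-\frac43z^2 .
$$

For $\gamma>0$ we used Jensen's inequality for the concave function $y/\sqrt{1+y/z}$. For $\gamma<0$ we used $d\gamma\ge d\sin\gamma$. By concavity and $2/\pi>3/5$, the square root is at most $\frac12+\frac{15}{16}(z-\frac15)$. Also $\frac{15}{16}(z-\frac15)<\frac43z^2$ for all $z$. So $J<\frac12$, and again $Y_0<1$.

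(c) Here $\int\sin\gamma\,d\tau=0$. If $B=0$, then $u=1$ and $a=b>0$. The case $B<0$ reduces to $B>0$ by reversal, and the second inequality in (11) is trivial when $b\ge a$. So let $B>0$. Then

$$
1-\cos m<\int_{\gamma>0}\sin\gamma\,d\tau=\int_{\gamma<0}|\sin\gamma|\,d\tau<1-\cos a,
$$

so $b\le m<a$ and $u_{\rm in}>1$. We have $g(1-y)\le g(1+y)$ for $y\ge0$, so (a) gives $g(u_{\rm in})\le g(2-u_{\rm out})$. As $g$ increases on $[1,\infty)$, the first inequality in (11) follows.

If $u_{\rm out}<0$, then $2B\sin m=1$ and $u_{\rm in}>\sqrt2$, so the second inequality is trivial. Otherwise $|1-u|\le|1-u^2|\le u_{\rm in}^2-1\le3(u_{\rm in}-1)$, and

$$
\cos b-\cos a=\int(1-u)\sin\gamma\,d\tau\le6(u_{\rm in}-1)(1-\cos a).
$$

This gives the second inequality. □

A *chain* is a flight made of finitely many hops, with angles in $(0,\pi/2)$, alternating with arcs that solve (9) with $D=u^2$ and $|\gamma|<\pi/2$. At a hop, $u^-$ denotes the lift at the end of the preceding arc and $u^+$ the lift at the start of the next. By (10), raising the hop angle by $\alpha$ adds the losses $u^-\alpha$ and $u^+\alpha$ to these arcs, to first order.

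Let $R_*$ be the supremum of the ranges of one-hop chains with $u^-+u^+=0$, or $0$ if there are none. It is at most the range of the longest single hop. A one-hop chain can be given bounded loss without being shortened, and can then be prolonged. So the interval

$$
I=\big(R_*,\ \min(R_{\max},\pi)\big)
$$

is not empty.

### 3.3 Exclusion of Glides and of Accumulating Skips

**Theorem 1.** *Assume (A).*

*(i) An efficient flight of positive range has no grazing point.*

*(ii) For $R_*<R<R_{\max}$, every optimal flight is a chain of range exactly $R$, with $|u|\le2$. There are unique numbers $p_w\ge0$, one for each arc, such that at every hop*

$$
p_w^--p_w^+=X_w,\qquad \kappa\,(p_w^-u^-+p_w^+u^+)=X_a. \tag{12}
$$

*If $W$ is differentiable at $R$, they are all positive.*

*(iii) The least number of hops of an optimal flight tends to infinity as $R\to R_{\max}$.*

*Proof.* Suppose an efficient flight of positive range has a grazing point. Among the flights with a grazing point and at least that range, take one with the largest final speed. It exists by Lemma 1, and it is efficient. Let $F$ be this flight, or else an optimal flight. In either case the loss of $F$ cannot be lowered while keeping its hops, its glide and its grazing points.

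*Step 1: local structure.* The loss takes the least value allowed by (4). So $ds=0$ where $d\tau=0$, and $D=u^2$ elsewhere. All arcs solve (9).

A solution of (9) with $u=\cos\gamma=0$ at some point is constantly vertical. No arc can be so, because a skip returns to $Y=0$ and the end angles are not vertical. Hence $|\gamma|<\pi/2$ inside arcs.

Near a point with $h=Y=0$ and $\gamma>0$, $h$ is nondecreasing and $Y$ is nonincreasing. By (5), an arc ends there and a hop begins. The case $\gamma<0$ is symmetric. So, away from $Z$, arcs and hops alternate and are locally finite in number.

A vertical hop would have $u^\pm>0$, and lowering its angle would improve both range and speed. So there is none, and Lemma 2 applies to all arcs, after reversal for the last one. If $Z$ is empty, $F$ is a chain.

Until the end of Step 6, suppose $Z\neq\emptyset$ and let $\sigma_*=\min Z$. A star denotes a value at $\sigma_*$.

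*Step 2: opening a grazing end.* An arc ending at a grazing point has $u=-1$ there. Remove its final part where $0\le\gamma<\delta$, which has loss $\delta+o(\delta)$. The new end has $Y=O(\delta^2)$. We bring it back to $Y=0$, at a cost $O(\delta^2)$, by a perturbation in the interior of the arc. The same can be done to an arc starting at a grazing point.

If $\sigma_*$ separates two arcs, open both and insert a hop of angle $\delta$. This improves both range and speed, so the case is excluded.

If an arc ends at $\sigma_*$, open it and insert a hop of angle $\delta$. Return to $(0,0)$ with $u=1$ up to the angle $m$ and then $u=-1$, where $2(1-\cos m)=1-\cos\delta$. The return has loss $\delta+2m$. Altogether,

$$
\text{the added loss is }\sqrt2\,\delta+o(\delta),\quad\text{and the new hop has range }2f_*\delta+o(\delta). \tag{13}
$$

If $F$ has no hop, Lemma 2(c) shows that it consists of an arc, a glide and an arc. Perform (13) and delete the initial part of the glide with loss $3\delta/2$. By (7), both range and speed improve. So $F$ has a hop.

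*Step 3: a multiplier.* Take a hop of largest angle. By Lemma 2, an adjacent skip has lift at least $1$ at this hop, and an adjacent first or last arc has lift greater than $-1$. Thus $u^-+u^+>0$, unless $F$ is a one-hop chain.

Call the variation of this angle the *pivot*. It changes $w_f$ at a nonzero rate. By efficiency, $x_f$ does not change at a nonzero rate of the same sign. So there is a unique $p_f\ge0$ such that

$$
\mathcal L=x_f+p_fw_f
$$

is stationary under the pivot.

Consider modifications of $F$ that change $(x_f,w_f)$ by $O(\Delta)$, with $\Delta\to0$. *They cannot raise $\mathcal L$ by $c\Delta$.* Otherwise, adding a pivot of size $O(\Delta)$ would raise both $x_f$ and $w_f$, since the two effects add up to within $O(\Delta^2)$.

At a point of $F$ with $h=0$, define

$$
p_w=p_f+\sum_{\text{later hops}}X_w+\int_{\text{later glide}}f_w\,d\nu .
$$

An additional loss $\Delta$ at that point changes $\mathcal L$ by $-\kappa p_w\Delta+O(\Delta^2)$. Varying the angle of any hop therefore gives (12).

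*Step 4: the inequality $\kappa p_{w*}\le f_*$.* We first find parameters $\sigma_1<\sigma_2$, arbitrarily close to $\sigma_*$, at which $h=0$ and $(Y,\gamma)$ takes the same value. This is immediate if $Z$ accumulates at $\sigma_*$.

Otherwise each side of $\sigma_*$ is a single arc, or an infinite sequence of hops and skips shrinking to the origin of the half-plane of $(\gamma,Y)$. By Step 2, at least one side is of the second kind. Each of its skips is a simple curve joining the negative $\gamma$-axis to the positive one. An arc issuing from the origin must cross all sufficiently small such curves.

It remains to treat two infinite sequences. Let the skips before $\sigma_*$ go from $-a_i$ to $a_{i+1}$, and those after it from $-b_{j+1}$ to $b_j$. Here $i,j\ge0$, the angles tend to $0$, and we keep only tails as short as we like. If the two families were disjoint, their curves would be nested, so $a_i>b_{j+1}$ would imply $a_{i+1}>b_j$. For large $j$ we have $a_0>b_j$, and therefore $a_j>b_0$. This contradicts $a_j\to0$.

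Now delete the loop $[\sigma_1,\sigma_2]$, whose loss is some $\Delta>0$. By (7), its range is at most $(f_*+o(1))\Delta$. So $\mathcal L$ increases by at least $(\kappa p_{w*}-f_*-o(1))\Delta$, and Step 3 gives the inequality.

*Step 5: no arc ends at $\sigma_*$.* Otherwise (13) would raise $\mathcal L$ by $(2f_*-\sqrt2\kappa p_{w*})\delta+o(\delta)$. By Step 4, this contradicts Step 3.

*Step 6: hops do not accumulate before $\sigma_*$.* Suppose they do, and index them by $i$. Write $p_i^\pm$ for $p_w^\pm$ at hop $i$, so that $p_{i+1}^-=p_i^+$. Since $|u|\le2$ and $X_a\to2f_*$, (12) shows that $p_{w*}>0$.

For large $i$, consider the sequence

$$
\dots,\quad\kappa p_i^--f(w_i+\kappa a_i),\quad\kappa p_i^+-f(w_i-\kappa a_i),\quad\kappa p_{i+1}^--f(w_{i+1}+\kappa a_{i+1}),\quad\dots
$$

It is nondecreasing. Across a hop, convexity of $f_w$ and (6) give $f(w+\kappa a)-f(w-\kappa a)\ge2\kappa af_w\ge\kappa X_w$. Across a skip, the loss is at least $a_i+a_{i+1}$. The limit of the sequence is nonpositive by Step 4, so all its terms are nonpositive. Hence

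$$
\kappa(p_i^-+p_i^+)\le2f(w_i)+Ca_i^2 .
$$

Subtract this from the second equation in (12), and use (6) and (11). With $\varphi_i=u_i^+-1$, we obtain

$$
p_i^+\varphi_i\ \ge\ p_{i-1}^+(1-u_i^-)-Ca_i^2\ \ge\ p_{i-1}^+\varphi_{i-1}-Ca_i^2. \tag{14}
$$

These quantities are bounded and $\sum a_i^2<\infty$. So $\varphi_i$ and $1-u_i^-$ converge to a common limit $\varphi$. If $\varphi>0$, the late skips have $B>0$, and Lemma 2(a) gives $g(1+\varphi)\le g(1-\varphi)$, which is false. So $\varphi\le0$, and summing (14) gives

$$
\varphi_i\le C\sum_{j>i}a_j^2 .
$$

Put $M_n=\sup_{i\ge n}a_i$ and $S_n=\sum_{i\ge n}a_i$. For $i\ge n$, the second inequality in (11) yields

$$
\sin\frac{a_i}2=\sum_{j\ge i}\Big(\sin\frac{a_j}2-\sin\frac{a_{j+1}}2\Big)\le3\sum_{j\ge i}a_j(\varphi_j)_+\le CM_nS_n^2 .
$$

Thus $M_n\le CM_nS_n^2$. This is impossible, because $M_n>0$ and $S_n\to0$.

Steps 5 and 6 leave no way to reach $\sigma_*$. This proves (i).

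*Step 7: optimal flights.* An optimal flight is therefore a chain, and $|u|\le2$ by Lemma 2. Since $R>R_*$, the pivot changes $w_f$ at a nonzero rate even in the one-hop case. So $x_f=R$, and Step 3 gives (12). The equation at the pivot determines $p_f$, and hence all the $p_w$.

If $p_f=0$, the pivot gives $W(R-C\alpha^2)\ge W(R)+c\alpha$ for small $\alpha>0$, so $W$ is not differentiable at $R$. This proves (ii).

Finally, each arc of an optimal chain has bounded loss, by comparison with a connecting arc. A chain with a bounded number of hops can thus be prolonged by a fixed range. This is impossible near $R_{\max}$, which proves (iii). □

### 3.4 The Analytical Guess

Theorem 1 gives an explicit rule for generating the optimal flight. Let $y=(\xi,p_w(0),\tau_f)$. If $\gamma_0\ne0$, put $u(0)=\xi$ and obtain $B$ from (9). If $\gamma_0=0$, put $B=\xi$ and $u(0)=1$, as Lemma 2(b) requires. Follow (9), with $w'=-\kappa(1+u^2)/2$. Whenever $Y$ vanishes, at an angle $a$, apply

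$$
\begin{gathered}
x^+=x^-+X,\qquad\gamma^+=-a,\qquad p_w^+=p_w^--X_w,\\
u^+=\frac{X_a/\kappa-p_w^-u^-}{p_w^+},\qquad B^+=\frac{(u^+)^2-1}{2\sin a}.
\end{gathered}\tag{15}
$$

Let $G_0(y)$ be the value of $(Y,\gamma,x)$ at $\tau=\tau_f$. It is analytic on the open set where the rule produces a chain with $p_w>0$. The associated initial adjoint vector is

$$
\mu=1,\qquad p_w(0),\qquad p_\gamma(0)=\kappa p_w(0)u(0),\qquad p_h(0)=\kappa p_w(0)BY_0/\varepsilon. \tag{16}
$$

**Proposition 1.** *For almost every target $(Y_f,\gamma_f,R)$ satisfying (A) and $R\in I$, the function $W$ is differentiable at $R$ and the optimal flight is unique. It is generated by a parameter $y_0$ at which $DG_0$ is invertible.*

*Proof.* The value $W$ is upper semicontinuous in the target and monotone in $R$. By Fubini's theorem it is differentiable in $R$ at almost every target. There, by Theorem 1, every optimal flight is generated by (15). By Sard's theorem, almost every target is a regular value of $G_0$.

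Cover the regular points of $G_0$ by countably many local inverses. On each, $w_f$ is a smooth function of the target. By (10) and (12),

$$
dw_f=-dR/p_f-\kappa\,(u_f\,d\gamma_f-B_f\,dY_f).
$$

Two smooth functions have equal gradients almost everywhere on the set where they coincide. So, outside a null set, two optimal chains have the same $w_f$, $p_f$, $u_f$ and $B_f$. Running (9) and (12) backward until $w=w_0$ on an arc shows that they are equal. □

## 4. Solution of the Original System

### 4.1 Convergence of the Optimal Trajectories

**Lemma 3.** *Let $R_\varepsilon\to R\in I$. For small $\varepsilon$, (OCP) has admissible trajectories of range $R_\varepsilon$ with $\liminf w_f\ge W(R+)$.*

*Proof.* Fix a small $\alpha>0$. Take an optimal chain for a range $R'>R$ close to $R$, and regard its control as a function of $\tau$. We perturb the control with three parameters.

The first parameter $\lambda\in[0,\alpha]$ raises $D$ uniformly on the first arc, adding the loss $\lambda$. This is admissible, because that arc lasts at least $Y_0\ge1$ and $|u|\le2<\bar u$. By (6), the range decreases strictly from $R'$ to at most $e^{-c\alpha}R'$, which is below $R$ if $R'$ is close enough to $R$. The other two parameters perturb $u$ on the last arc and move the final $(Y,\gamma)$ by a local diffeomorphism.

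Apply these controls to (1), stopping the trajectory if it leaves a small neighbourhood of the corresponding flight. By the argument of Lemma 1, any limit solves (4) and (5) with the same control. All contacts with $h=Y=0$ have $\gamma\ne0$, so the continuation there is forced, as in Step 1. The limit is therefore that flight, and for small $\varepsilon$ no stopping occurs.

Thus the continuous map from the three parameters to the final $(Y,\gamma,x)$ converges uniformly to an injective map, which has $(Y_f,\gamma_f,R)$ as an interior value. By Brouwer's degree, it takes the value $(Y_f,\gamma_f,R_\varepsilon)$ for small $\varepsilon$. These trajectories have $\liminf w_f\ge W(R')-\kappa\alpha$. Let $R'\downarrow R$ and then $\alpha\to0$. □

Near a chain, and for small $\delta$, a trajectory passes through three kinds of zones.

- In the *dense zone* $Y\ge\delta$, we use $\tau$ as time and the equations (3).
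- In the *transit zone* $Y\le\delta$, $h\le\delta$, the quantity $|\sin\gamma|$ is bounded below. We use $h$ as time and eliminate $p_h$ by $H=0$.
- In the *outer zone* $h\ge\delta$, all aerodynamic terms in the state and adjoint equations are exponentially small.

In the transit zone,

$$
\frac{dp_w}{dh}=-\frac{K_w}{\sin\gamma},\qquad\frac{dp_\gamma}{dh}=\frac{(K+\rho A)\cos\gamma}{\sin^2\gamma}-\frac{K_\gamma}{\sin\gamma}. \tag{17}
$$

**Theorem 2.** *Assume (A), and let $R\in I$ be a continuity point of $W$. This excludes at most countably many ranges.*

*(i) The value of (OCP) tends to $W(R)$. Any sequence of admissible trajectories with $\varepsilon\to0$ and $w_f\to W(R)$ has a subsequence for which $(x,h,Y,V)$ converges uniformly in $\sigma$ to an optimal chain.*

*(ii) For small $\varepsilon$, (OCP) has solutions. They lie in the vertical plane and are extremals of (P) with $\mu>0$. When they converge to a chain and $\mu=1$, the initial values of $(q,p_w,p_\gamma)$ converge to the chain's values of $(\kappa p_wB,\ p_w,\ \kappa p_wu)$.*

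*Proof.* Lemmas 1 and 3 and Theorem 1 give (i), for both (OCP) and (P). In particular, for small $\varepsilon$, nearly optimal trajectories of (P) have bounded duration, $v\ge c$ and $|\gamma|\le\pi/2-c$. The control set is compact and convex and the dynamics is affine in $(u,D)$, so (P) has a solution by Filippov's theorem [15].

Take solutions of (P) converging to a chain, and normalize the initial $(q,p_w,p_\gamma,\mu)$ to have norm one. In each zone the adjoint equations are linear, with coefficients bounded in $L^1$. At the interfaces, $H=0$ determines $q$ or $p_h$ with bounded coefficients. So a subsequence of the adjoint vectors converges in the dense and outer zones.

Across a transit zone, $\int(1+\rho)\,|dh|\le2\delta$. By (17), $(p_w,p_\gamma)$ changes there by $O(\delta)$. Letting $\delta\to0$, we obtain a nonzero limit for which $(p_w,p_\gamma)$ is continuous at the junctions.

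On each arc, (3) shows that $q$ and $p_w$ are constant and that $p_\gamma'=-q\cos\gamma$. The controls converge weakly to $(u,u^2)$, which therefore maximizes $A$. Since $|u|<\bar u$, this forces $p_w\ge0$ and $p_\gamma=\kappa p_wu$. Hence $q=\kappa p_wB$.

On each hop the limit solves the Kepler adjoint equations with $H=0$. Its end values are thus related by the transposed differential of $(x,w,a)\mapsto(x+X,w,-a)$:

$$
p_w^--p_w^+=\mu X_w,\qquad p_\gamma^-+p_\gamma^+=\mu X_a. \tag{18}
$$

If $\mu=0$, these equations at the pivot give $p_w(u^-+u^+)=0$. Then $p_w=0$ on all arcs and the whole limit vanishes, a contradiction. So $\mu>0$, and (18) with $\mu=1$ is (12), whose solution is unique.

Consequently, for small $\varepsilon$, every solution of (P) has $\mu>0$ and $x_f=R$, and so solves (OCP). Conversely, every solution of (OCP) then gives a solution of (P). Its ground track has length $R<\pi$, so it follows the great circle. □

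An equilibrium glide has $Y=O(\varepsilon)$, $h\to0$ and $\gamma\to0$, so it produces a grazing point in the limit. By (i), trajectories containing such a phase fall short of the optimal speed by an amount that does not tend to zero with $\varepsilon$.

### 4.2 Convergence of the Shooting Method

Fix a target as in Proposition 1 and a small $\delta>0$. Multiply $\rho$ by a smooth cutoff equal to $1$ for $h\le\delta$ and to $0$ for $h\ge2\delta$. This makes the high part of each hop exactly Keplerian.

For $y=(\xi,p_w(0),\tau_f)$ near $y_0$, put $\mu=1$. If $\gamma_0\ne0$, set $p_\gamma(0)=\kappa p_w(0)\xi$ and obtain $q(0)$ from $H=0$. If $\gamma_0=0$, set $q(0)=\kappa p_w(0)\xi$ and obtain $p_\gamma(0)$ from $H=0$, with $u(0)$ near $1$. Integrate the extremal equations with the control (2), and let $G_\varepsilon(y)$ be the value of $(Y,\gamma,x)$ at $\tau=\tau_f$. Up to the scaling of its variables and the cutoff, this is the usual single shooting function.

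**Theorem 3.** *Assume (A). For almost every target with $R\in I$, let $y_0$ be the parameter of the optimal chain, and fix a sufficiently small $\delta$. For small $\varepsilon$, Newton's method for $G_\varepsilon(y)=(Y_f,\gamma_f,R)$, started at $y_0$, converges to a root $y_\varepsilon$, with*

$$
|y^{(n)}-y_\varepsilon|\le(C\varepsilon)^{2^n},\qquad n\ge0.
$$

*The parameter $y^{\rm opt}$ of every global solution of (OCP), without cutoff, satisfies*

$$
|y^{\rm opt}-y_\varepsilon|\le Ce^{-c/\varepsilon}.
$$

*Proof.* Choose $\delta$ so small that $|p_\gamma|<\kappa\bar up_w$ along the limit extremal wherever $h\le2\delta$. This is possible because $p_w>0$ and $|u|\le2$ on the arcs. We show that, on a fixed ball around $y_0$,

$$
\|G_\varepsilon-G_0\|_{C^2}\le C\varepsilon. \tag{19}
$$

In the dense zone, (1) and (3) are an $O(\varepsilon)$ perturbation of the arc equations in $C^2$. The same holds for the initial data. Above $h=2\delta$ the flow does not depend on $\varepsilon$.

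Between $Y=\delta$ and $h=2\delta$, put $z=(x,\tau,w,\gamma,p_w,p_\gamma)$. By (1), (2) and (17),

$$
\frac{dz}{dh}=F_0(h,z)+\tilde\rho(h)F_1(z),
$$

where $\tilde\rho$ is the cut-off density. The smooth field $F_0$ gives the Kepler extremal flow. The smooth field $F_1$, which does not depend on $h$, gives the arc equations with $-Y$ as time.

Let $\Phi$ be the flow of $F_1$. Put $\tilde Y(h)=\int_h^\infty\tilde\rho$ and $\zeta=\Phi_{\tilde Y(h)}(z)$. The terms in $\tilde\rho$ cancel, and

$$
\frac{d\zeta}{dh}=D\Phi_{\tilde Y}\,F_0\big(h,\Phi_{-\tilde Y}(\zeta)\big)=F_0(h,\zeta)+O(\tilde Y)\quad\text{in }C^2.
$$

The zone begins at $h=\varepsilon\ln(1/\delta)$, where $\tilde Y$ equals $\delta$ up to an exponentially small term. Moreover $\int\tilde Y\,dh=O(\varepsilon)$ over the zone. By Gronwall's inequality, the upward passage is $O(\varepsilon)$-close in $C^2$ to the arc flow up to $Y=0$ followed by the Kepler flow from $h=0$. The downward passage is treated in the same way.

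All interfaces are crossed transversally, and they are finite in number. Composing the passage maps and using (18) gives (19).

Since $DG_0(y_0)$ is invertible, the Newton–Kantorovich theorem gives the root and the first estimate. It also gives $|y-y_\varepsilon|\le C|G_\varepsilon(y)-G_\varepsilon(y_\varepsilon)|$ on a smaller fixed ball.

By Theorem 2 and the uniqueness of the optimal chain, $y^{\rm opt}\to y_0$, and the optimal control is given by (2) wherever $h\le\delta$. There the true and cut-off equations coincide. Elsewhere they differ by $O(\varepsilon^{-2}e^{-\delta/\varepsilon})$. The passage maps have bounded derivatives, so

$$
G_\varepsilon(y^{\rm opt})=(Y_f,\gamma_f,R)+O(e^{-c/\varepsilon}).
$$

The second estimate follows. □

### 4.3 Continuation on the Final Point

The last stage of the algorithm of [1] deforms a solution continuously as the target moves. Over long ranges, such a deformation cannot remain globally optimal.

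**Theorem 4.** *Assume (A) and $R_{\max}\le\pi$, which holds by (8) if $v_0$ is small enough. For every $n$, there are $n$ disjoint compact intervals in $I$ with the following property. For all small $\varepsilon$, none of them carries a family of global solutions of (OCP) depending continuously on $R$. Continuity refers to uniform convergence of position and velocity, after rescaling time.*

*Proof.* At a given $R\in I$, the optimal chains have a bounded number of hops. Otherwise some hop angles would tend to zero, by (7), and a limit would be an optimal flight with a grazing point.

By Theorem 1(iii), we can therefore choose $n$ disjoint intervals $[R_1,R_2]$, whose ends are continuity points of $W$, such that every optimal chain at $R_2$ has more hops than every optimal chain at $R_1$.

Take solutions of (OCP) with $\varepsilon\to0$ and ranges tending to some $R\in[R_1,R_2]$. By Lemmas 1 and 3, a subsequence converges to a flight with $x_f\ge R$ and $w_f\ge W(R+)$. Such a flight is efficient, so it has no grazing point.

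Let $h_\varepsilon$ be the altitude where $h=Y$. Both $h$ and $Y$ tend to zero there. So, for small $\varepsilon$, no solution with range in $[R_1,R_2]$ has $\gamma=0$ at that altitude. All crossings of $h_\varepsilon$ are then transversal, and their number is constant along any continuous family of solutions.

By Theorem 2, for small $\varepsilon$ this number is twice the number of hops of an optimal chain, both at $R_1$ and at $R_2$. These two values differ, so no such family exists. □

## 5. Conclusions and Perspectives

Under (A), and for ranges in $I$, the thin-atmosphere limit of the unpowered problem is solved by finite chains of skips. The rule (15) generates them from three parameters, for almost every target, and retains gravity, curvature and the variation of density. Its best root is then a guess from which shooting provably finds the global optimum for small $\varepsilon$, up to an exponentially small error. Theorem 4 shows why the guess has to contain the right number of skips: a continuation on the range that stays optimal cannot change this number.

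The results are asymptotic, and we give no explicit threshold on $\varepsilon$. They concern ranges much longer than the scale height, so they do not cover the short test cases of [1]. The equation $G_0(y)=(Y_f,\gamma_f,R)$ is explicit but may have several roots. These must be compared, and we do not bound the cost of that search. Thrust, targets out of the vertical plane, and constraints on heating or load factor remain to be treated.
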